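# How Early Can Constrained Agglomerative Clustering Dead-End? An $n^{1/4+\varepsilon}$-Approximation for the Achromatic Number

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under cannot-link constraints, agglomerative clustering can reach a dead end in which no two clusters may be merged, although feasible clusterings with far fewer clusters exist. We study how accurately the earliest possible dead end can be located. For must-link, cannot-link and minimum-separation constraints, its number of clusters is the achromatic number of a constraint graph. The best published approximation ratio that we know of for this parameter on general $n$-vertex graphs is $O(n\log\log n/\log n)$. For every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm with ratio $O(n^{1/4+\varepsilon})$. A short reduction shows that the exponent $1/4$ cannot be lowered unless **NP** = **RP**. The central step of the algorithm searches for a small independent set that lies in no member of a given family of sparse sets. It succeeds because the obstructions to the search can be charged to pairs of members of the family.

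## 1. INTRODUCTION AND MOTIVATION

An agglomerative algorithm builds a dendrogram by merging two clusters at a time. Davidson and Ravi [6] observed that cannot-link constraints can stop this process prematurely. They call a feasible clustering *irreducible* when every further merge is infeasible, and they give an example in which unlucky merges leave twice as many clusters as necessary. A user who has collected a set of constraints therefore wants to know how much of the dendrogram is at risk. How many clusters can an irreducible clustering have?

This number is the *achromatic number* $\psi$ of the constraint graph, introduced by Harary, Hedetniemi and Prins [8]. Computing it is **NP**-hard [16]. Table 1 lists the published approximation ratios that we know of. For general graphs they improve on the trivial ratio $n$ by less than a logarithmic factor. The published lower bounds that we know of are at most polylogarithmic (see [7, 11]). For the variant in which the classes need not be independent, the threshold is $\Theta(\sqrt{\log n})$ under a complexity assumption [7].

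| Graphs | Ratio | Source |
|---|---|---|
| All | $O(n/\sqrt{\log n})$ | Chaudhary and Vishwanathan [5] |
| All | $O(n\log\log n/\log n)$ | Kortsarz and Krauthgamer [10] |
| Bipartite | $O(n^{4/5})$ | Kortsarz and Shende [11] |
| Girth at least 6 | $O(n^{3/8})$ | Krysta and Loryś [12] |
| Girth at least 5 | $O(\min\{n^{1/3},\sqrt\psi\})$ | Kortsarz and Krauthgamer [10] |
| **All** | $O(n^{1/4+\varepsilon})$, randomized | **Theorem 2.1** |

Table 1: Approximation Ratios for the Achromatic Number

Our contributions are as follows.

- Our main result is a randomized polynomial-time $O(n^{1/4+\varepsilon})$-approximation for all graphs, for each fixed $\varepsilon>0$ (Theorem 2.1, Sections 3 to 6). As a function of $n$, it also improves on the ratios for the special classes in Table 1.
- For feasible sets of must-link, cannot-link and $\delta$ constraints, the algorithm exhibits a dead end whose number of clusters is within this factor of the worst one (Section 2).
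- For completeness, we prove that no exponent below $1/4$ is achievable unless **NP** = **RP** (Theorem 2.2 and Appendix A).

Several ingredients come from elsewhere. We use the dyadic blocks of Bentley and Saxe [3], the nested matchings of Pyber [14], and exponential reweighting [13]. The words *container* and *fingerprint* come from the method begun by Kleitman and Winston [9]. Our use of three containers at a time was suggested by Gilmore's criterion for conformal hypergraphs (see [4]). The reduction uses the construction of Behrend [2] and Ruzsa and Szemerédi [15], in a form similar to Alon's [1].

## 2. IRREDUCIBLE CLUSTERINGS AND THE ACHROMATIC NUMBER

A $\delta$ constraint requires points in different clusters to be at distance at least $\delta$, so it amounts to a set of must-link constraints [6]. Contract each connected component of the must-link relation to a vertex. The constraints are feasible exactly when no component contains a cannot-link pair. In that case, join two vertices if there is a cannot-link pair between their components. Call the resulting graph $G=(V,E)$, and let $n=|V|$. Every graph can arise in this way.

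Two vertex sets **touch** if an edge joins them. An irreducible clustering is then a partition of $V$ into pairwise touching independent sets, also called a *complete coloring*. Each one is reachable by feasible merges. Our problem is the following.

*Instance:* A graph $G$.

*Goal:* Find a complete coloring with as many classes as possible. The maximum is $\psi(G)$.

**THEOREM 2.1.** *For every fixed $0<\varepsilon\le1/4$, a randomized algorithm running in time $n^{O(1/\varepsilon)}$ outputs a complete coloring of $G$ that, with probability at least $2/3$, has $\Omega(\psi(G)/n^{1/4+\varepsilon})$ classes.*

**THEOREM 2.2.** *For every fixed $0<\varepsilon<1/4$, approximating $\psi(G)$ within $n^{1/4-\varepsilon}$ is **NP**-hard. Hence no randomized polynomial-time algorithm finds complete colorings within this ratio unless **NP** = **RP**.*

**Proof:** See Appendix A.

To prove Theorem 2.1, it suffices to find many disjoint, pairwise touching independent sets. We can then add all other vertices as singletons and make feasible merges until none remains. No two of the original sets are ever merged.

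### 2.1 Parameters and Notation

We assume that $n$ is large in terms of $\varepsilon$. We also assume that $k=\psi(G)$ is known: the algorithm tries every $k$ with a time limit and keeps the best valid output. For the analysis, fix a complete coloring with $k$ classes, called the **optimal classes**. Put

$$\lambda=\lceil n^{\varepsilon/4}\rceil,\qquad g=\lambda\lceil n^{1/4}\rceil,\qquad h=\lambda g.$$

If $k<\lambda h$, any complete coloring will do. Otherwise, let $t$ be the power of two with $k/(2\lambda h)<t\le k/(\lambda h)$. Then

$$n\le g^4/\lambda^4,\qquad \lambda^2gt\le k\le n. \tag{1}$$

We shall find $\Omega(t/\log n)$ classes. The resulting ratio is $O(\lambda h\log n)=O(n^{1/4+\varepsilon})$.

We write $\log$ for the binary logarithm. The notation $\tilde O$ hides powers of $\log n$ whose exponents may depend on $\varepsilon$; any such factor is $o(\sqrt\lambda)$. The set of vertices with a neighbor in $S$ is $N(S)$, and $\deg_X(v)$ is the number of neighbors of $v$ in $X$. For a function $p$ on vertices, $p(S)=\sum_{v\in S}p(v)$.

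## 3. GROWING THE CLASSES

The algorithm creates $t$ classes one at a time and gradually repairs the pairs that do not touch. It maintains:

- disjoint independent sets $S_1,S_2,\dots$, called **classes**, which only grow;
- a pool $U$ of unused vertices, initially $V$, which only shrinks;
- a list of **collisions**, each a pair of classes that do not touch.

Let $A_i=U\setminus N(S_i)$ be the set of vertices that could be added to class $i$. Let $d_i$ be the number of collisions at $i$, and call $i$ **active** if $d_i>0$. A collision $ij$ has **weight** $1/d_i+1/d_j$. Thus the total weight is at most $t$.

**DEFINITION 3.1.** *A **seed** is a nonempty independent set $T\subseteq U$ with $|T|\le g$ that touches every active class.*

A *block of level $\ell$*, for $1\le\ell\le\log t$, is an interval $\{a2^\ell+1,\dots,(a+1)2^\ell\}\subseteq\{1,\dots,t\}$. To **insert** a seed, we remove it from $U$ and make it the next class. For each block that this class completes, we list as collisions all non-touching pairs with one class in each half of the block. Collisions are created in no other way, so each pair is listed at most once.

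**DEFINITION 3.2.** *A **move** removes vertices from $U$ and either discards them or adds them to classes, keeping the classes independent. It deletes every collision whose classes now touch, and it may also delete collisions by **booking** them for later repair (Section 4.3). Its **cost** is the number of vertices removed. Its **gain** is the total weight, before the move, of the deleted collisions. We require that the gain be positive and that the cost be at most $h$ times the gain.*

**LEMMA 3.1.** *In any sequence of moves and at most $t$ insertions, there are at most $t^2$ moves, their total gain is $\tilde O(t)$, and $|V\setminus U|=\tilde O(th)=o(k)$.*

**Proof:** Each move deletes a collision. Let $\Phi=\sum_i(1+1/2+\dots+1/d_i)$. A move lowers $\Phi$ by at least its gain. The term of a class rises at most $\log t$ times, each time by at most $1+\ln t$. This bounds the total gain. Moves therefore remove $\tilde O(th)$ vertices, and seeds remove at most $tg$. □

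**LEMMA 3.2.** *After $t$ insertions, among any $t/2$ or more classes we can find at least $t/(4\log t+2)$ with no collision between them.*

**Proof:** The level of a collision is the level of the block that created it. Label each active class by the lowest level $\ell$ of its remaining collisions, together with the half (first or second) of its level-$\ell$ block in which it lies. Give the inactive classes one further label. There are at most $2\log t+1$ labels, and we take the most frequent one.

Suppose that $i<j$ have the same label, with level $\ell$, and that $ij$ is a collision. Its level is at least $\ell$. It is not $\ell$, because $i$ and $j$ lie in like halves. So $j$ was inserted after the level-$\ell$ block of $i$ was complete. The remaining level-$\ell$ collision at $i$ already existed then, so $i$ was active. Hence the seed of $j$ touched $S_i$, a contradiction. □

It remains to show that a move or a seed can always be found, and that the booked pairs can be repaired.

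## 4. REMOVING COLLISIONS

### 4.1 Vertex Moves and Groups

Suppose that $v\in A_i$ and that the collisions $ij$ with $v\notin A_j$ have total weight at least $1/h$. Then adding $v$ to $S_i$ is a move, which we call a *vertex move*. The state is **stable** if there is no vertex move.

For a set $B$ of classes, let $w(B)$ be the total weight of the collisions inside $B$, and let $B_v=\{i\in B:v\in A_i\}$.

**DEFINITION 4.1.** *A nonempty set $B$ of active classes is a **group**, with **container** $P_B=\bigcup_{i\in B}A_i$, if $w(B)\ge|B|/4$ and $w(B_v)\ge0.99\,w(B)$ for every $v\in P_B$. The group and its container are **small** if $|B|\le g\log^2n$, and **large** otherwise.*

For any two vertices $u,v$ in the container of a group, it follows that

$$w(B_u\cap B_v)\ge0.98\,w(B). \tag{2}$$

**LEMMA 4.1.** *Suppose that the state is stable, $T\subseteq U$ and $|T|\le g$. If the set $C$ of active classes $i$ with $T\subseteq A_i$ is nonempty, then a group contained in $C$ can be found in polynomial time.*

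**Proof:** Let $i\in C$. By stability, the collisions from $i$ that leave $C$ have total weight at most $g/h=1/\lambda$. So there are at most $d_i/\lambda$ of them, and $w(C)\ge(1-1/\lambda)|C|\ge|C|/2$.

Let $f(x)=\frac14+\frac{\ln(1+x)}{4\ln(1+n)}$, which lies in $[1/4,1/2]$ for $0\le x\le n$. Starting with $B=C$, we maintain a nonempty set $B$ with $w(B)\ge|B|f(w(B))$.

If $B$ is not a group, some $v\in P_B$ has $w(B_v)<0.99\,w(B)$. Both $B_v$ and $B\setminus B_v$ are then nonempty. Since $w(B)\ge1/4$, we have

$$f(w(B_v))\le f(w(B))-\Omega(1/\log n)\le f(w(B))-1/h.$$

By stability, the collisions between the two parts weigh at most $|B_v|/h$. If neither part satisfied the invariant, adding the three weights would give $w(B)<|B|f(w(B))$. So we may pass to one of the parts and repeat. □

### 4.2 Moves from Dense Containers

In this subsection and the next, $B$ is a group, $b=|B|$ and $P=P_B$.

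**LEMMA 4.2.** *If $B$ is small and $P$ contains an edge $uv$, then a move can be found.*

**Proof:** By (2), some collision $ij$ inside $B_u\cap B_v$ has weight at least $1/(3b)\ge2/h$. Add $u$ to $S_i$ and $v$ to $S_j$. □

**DEFINITION 4.2.** *Let $B$ be large and $X\subseteq P$. Put*

$$\theta(X)=\frac{4b}{g}+\frac{8|X|}{g^2},\qquad \mathrm{Hi}(X)=\{v\in P:\deg_X(v)>\theta(X)\}.$$

*We say that $X$ **passes the test** in $P$ if $\sum_{v\in\mathrm{Hi}(X)}\deg_X(v)\le4b|X|/g$.*

If $X$ passes the test, then $|\mathrm{Hi}(X)|\le bg/2$.

**LEMMA 4.3.** *Given a set $X$ that fails the test, a move can be found in polynomial time, with exponentially small failure probability.*

**Proof:** We extract a small subgraph with controlled degrees and distribute its vertices randomly among the classes of $B$.

*Step 1: a small dense set.* Let $Y=\mathrm{Hi}(X)$, and let $e$ be the number of adjacent pairs in $X\times Y$. Put $x=\max(|X|,bg)$ and $y=\max(|Y|,bg)$. Averaging the inequalities $e>4b|X|/g$ and $e>\theta(X)|Y|$ gives

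$$e>\frac{2b}{g}(|X|+|Y|)+\frac{4|X||Y|}{g^2}\ge\frac{2}{g^2}(|X|y+|Y|x).$$

Let $X'$ consist of the $\min(|X|,bg)$ vertices of $X$ with the most neighbors in $Y$. Let $Y'$ consist of the $\min(|Y|,bg)$ vertices of $Y$ with the most neighbors in $X'$. The number of adjacent pairs in $X'\times Y'$ is at least

$$e\,b^2g^2/(xy)>(2b/g)(|X'|+|Y'|).$$

Thus $Z=X'\cup Y'$ has at most $2bg$ vertices and spans more than $d|Z|$ edges, where $d=b/g>\log^2n$.

Pass to an induced subgraph of minimum degree at least $d$. While it has an induced subgraph of minimum degree at least $d+1$, pass to that subgraph and delete one vertex. Call the final vertex set $Z$ again. Then $G[Z]$ has minimum degree at least $d$, and $Z$ has an ordering in which each vertex has fewer than $d+1$ earlier neighbors.

*Step 2: bounding the degrees, following Pyber [14].* A locally maximal cut gives a spanning bipartite subgraph of $G[Z]$ with minimum degree at least $d/2$. In this step, neighborhoods refer to the remaining edges of that subgraph. Its larger side $L$ satisfies $|N(L)|\le|L|$.

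Some nonempty $L'\subseteq L$ has a perfect matching onto $N(L')$. Indeed, if a maximum matching saturates $L$, take $L'=L$. Otherwise take the matched vertices of $L$ that are reachable by alternating paths from an unmatched one. Remove the edges of the matching from $L'$ onto $N(L')$, replace $L$ by $L'$, and repeat. This gives $\lfloor d/2\rfloor$ edge-disjoint nonempty matchings with nested vertex sets.

Put $m=\lfloor d/(4\log n)\rfloor$. The size of the matchings can halve at most $\log n$ times, so some $m$ consecutive ones have sizes within a factor of two. Their union $H$ has maximum degree at most $m$, and

$$m|V(H)|/4\le|E(H)|\le mbg=o(b^2).$$

*Step 3: random assignment.* Assign each $v\in V(H)$ independently to a uniformly random class $\varphi(v)\in B$. Add $v$ to that class if $v\in A_{\varphi(v)}$ and no earlier $G$-neighbor of $v$ has the same assignment. The classes remain independent.

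Fix an edge $uv$ of $H$ and a collision $ij$ inside $B_u\cap B_v$. Consider the event that $\varphi(u)=i$, $\varphi(v)=j$, both vertices are added, and no other edge of $H$ is mapped onto $\{i,j\}$. Its probability is at least

$$\frac1{b^2}\left(1-\frac{2(d+1)}b-\frac{2m}b-\frac{2|E(H)|}{b^2}\right)=\frac{1-o(1)}{b^2}.$$

For a fixed collision these events are disjoint. By (2), the expected gain is at least

$$\frac{|E(H)|}{5b}\ge\frac{|V(H)|}{160\,g\log n}\ge\frac{2|V(H)|}{h}.$$

The gain never exceeds $n$, and the cost is at most $|V(H)|$. So a trial yields a move with probability at least $1/(hn)$. We make $hn^2$ independent trials. □

### 4.3 Bookings

A large container may have many edges and still pass our tests. Repairing its collisions with one edge each would remove too many vertices from $U$. Instead we record a matching, leave its vertices in the pool, and make the repairs at the very end.

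Let $B$ be large and put $\mu=\lambda^2b^2$. Delete from $G[P]$ the vertices of all matchings recorded earlier for groups of size at most $\lambda b$. Compute a maximal matching in what remains, and call it the **available matching** of $B$.

Suppose that it has at least $\mu$ edges. Keep exactly $\mu$ of them, and let $Y$ be their vertex set. If $Y$ fails the test, Lemma 4.3 gives a move. Otherwise we make a **booking**, as follows.

1. Record the $\mu$ edges.
2. Call $i\in B$ *suitable* if at least $0.9\mu$ of these edges lie inside $A_i$. Delete all collisions between suitable classes of $B$, and mark them as booked.
3. Discard $\mathrm{Hi}(Y)$ from $U$.

Averaging (2) over the recorded edges shows that the collisions in $B$ with an unsuitable end weigh at most $0.2\,w(B)$. The gain is therefore at least $b/5$, and the cost is at most $bg/2$. So a booking is a move. By Lemma 3.1,

$$\sum_{\text{bookings}}b=\tilde O(t). \tag{3}$$

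**LEMMA 4.4.** *After $t$ insertions, we can in polynomial time select at least $t/2$ classes and enlarge them so that they remain disjoint and independent, and every booked pair of selected classes touches.*

**Proof:** Call a vertex of a recorded matching *lost* to that booking if it is not in the final pool or if it belongs to a later recorded matching. Call a booking *spoiled* if it has more than $\mu/10$ lost vertices.

The bookings that contain a given vertex have sizes $b\ge g$, and each is more than $\lambda$ times as large as the next. Sum $1/b$ over the bookings to which the vertex is lost. The sum is at most $2/g$ if the vertex has left $U$. Otherwise it is at most $2/(\lambda b')$, where $b'$ is the size of its last booking. Hence, by Lemma 3.1 and (3),

$$\sum_{\text{spoiled}}b\le\frac{10}{\lambda^2}\sum_{\text{bookings}}\frac{\#\text{lost}}{b}\le\frac{10}{\lambda^2}\left(\frac{2|V\setminus U|}{g}+\sum_{\text{bookings}}2\lambda^2b^2\cdot\frac2{\lambda b}\right)=\tilde O(t/\lambda).$$

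Reject every class in the group of a spoiled booking.

The *load* of a class is its size plus the number of booked pairs that contain it. Every booking has $b\le\sqrt n$, so the total load is $\tilde O(th+t\sqrt n)=o(tg^2)$. Reject every class with load above $g^2/100$. Only $o(t)$ classes have been rejected, and we select the rest.

Process the bookings from last to first. For each booked pair $ij$ of selected classes, we choose an edge of the recorded matching and add one end to $S_i$ and the other to $S_j$. We exclude the following edges.

- Edges that were not inside $A_i\cap A_j$ at the time of the booking: at most $0.2\mu$.
- Edges with a lost end: at most $0.1\mu$.
- Edges already used for this booking: at most $b^2=o(\mu)$.
- Edges with an end adjacent to a vertex added to $S_i$ or $S_j$ since the booking, either by a move or by a repair already made.

Each vertex added since the booking belonged to $A_i$ or $A_j$ at the time of the booking and was not discarded by it. So it lies in $P\setminus\mathrm{Hi}(Y)$ and has at most $\theta(Y)\le17\mu/g^2$ neighbors in $Y$. The load bound shows that the last item excludes at most $0.34\mu$ edges.

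An edge therefore remains. The first and last exclusions preserve independence. The other two preserve disjointness. □

### 4.4 Few Optimal Classes Lie in Containers

**DEFINITION 4.3.** *A family of disjoint groups is **settled** if every small container is independent, and for every large group $B$ the set $X=P_B$ passes the test and the available matching has fewer than $\lambda^2|B|^2$ edges.*

By Sections 4.2 and 4.3, a family that is not settled yields a move.

**LEMMA 4.5.** *For a settled family, only $o(k)$ optimal classes are subsets of its containers.*

**Proof:** An independent set contains at most one optimal class. So small containers account for at most $t$ of them. At most $tg/2$ optimal classes meet one of the sets $\mathrm{Hi}(P_B)$. Assign each remaining optimal class that lies in a container to one such group, and let $K_B$ be the number assigned to $B$. By (1), we have $\theta(P_B)\le12n/g^2\le g^2$. Thus a vertex of a class assigned to $B$ has at most $g^2$ neighbors in $P_B$.

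Fix a power of two $\beta$ and consider the large groups with size in $[\beta,2\beta)$. There are at most $t/\beta$ of them. Let $Z$ consist of the vertices of their available matchings and of all matchings recorded for groups of size at most $2\lambda\beta$. By (3), $|Z|=\tilde O(\lambda^3\beta t)$. By maximality of the available matchings, $Z$ meets every edge inside these containers.

Any two classes assigned to the same group are joined by such an edge, which we charge to an end in $Z$. A vertex belongs to only one optimal class, so it is charged at most $g^2$ times. Thus $\sum_B\binom{K_B}2\le g^2|Z|$. The Cauchy–Schwarz inequality gives

$$\sum_BK_B\le t+\sqrt{(t/\beta)\cdot2g^2|Z|}=\tilde O(\lambda^{3/2}gt).$$

Summing over the $O(\log n)$ values of $\beta$ and using (1) completes the proof. □

## 5. ESCAPING THE CONTAINERS

In this section, $\mathcal P$ is a nonempty indexed family of at most $n$ subsets of $U$. It consists of the containers of a settled family and possibly some further independent sets. We call all its members containers. A subset of $U$ **escapes** if it is contained in no member of $\mathcal P$.

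**THEOREM 5.1.** *Suppose that at least $0.9k$ optimal classes lie in $U$ and escape. Then in time $n^{O(1/\varepsilon)}$, with exponentially small failure probability, we can find either a move or an escaping independent set of size $\tilde O(\lambda^2n/k)$.*

The proof starts from an unknown escaping set and exchanges its vertices for vertices that the algorithm can sample. These samples come from fingerprints, of which each pair of large containers has a constant number. A *price* on the vertices measures how much they interfere with the fingerprints. Because there are few pairs, some optimal class contains a cheap escaping set.

Let $Q\le t/g$ be the number of large containers. Put

$$s=2n/k,\qquad \sigma=\max(1,\min(s,Q)),\qquad \eta=1/(\lambda^2\sigma).$$

From (1) and $g\ge\lambda^3$ we obtain

$$\sigma Q\le2g^2/\lambda^6,\qquad\sigma^2\le2g^2/\lambda^6. \tag{4}$$

### 5.1 Fingerprints

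Let $p:U\to[\eta,\infty)$ be a price function. Let $\pi=\{P,P'\}$ be a pair of large containers, and let $b_\pi$ be the larger of their group sizes. Put $m=5b_\pi/g$ and $M=m\log^4n/\eta$. For a set $X\subseteq P\cap P'$, define

$$\omega(C)=e^{-|X\setminus C|/M}\quad(C\in\mathcal P),\qquad \Gamma=\sum_C\omega(C),\qquad \mathrm{miss}(v)=\frac1\Gamma\sum_{C\not\ni v}\omega(C).$$

Start with $X=\emptyset$. While some $v\in(P\cap P')\setminus X$ has $\mathrm{miss}(v)>p(v)$, add $v$ to $X$. The final $X$ is the **fingerprint** of $\pi$ for the price $p$. Test it in both $P$ and $P'$. If a test fails, Lemma 4.3 gives a move and we are done. We therefore assume that all fingerprints pass.

**CLAIM 5.1.** *We can compute a function $p^+\ge p$ with $p^+(U)-p(U)=\tilde O(k/\lambda^6)$ such that the following hold for every pair $\pi=\{P,P'\}$ and its fingerprint $X$.*

*(a) $p(X)\le2M\ln n$.*

*(b) At most $M$ vertices $v\in X$ have $\deg_X(v)>M/\log^2n$.*

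*(c) $\mathrm{miss}(v)\le p^+(v)$ for all $v\in P\cap P'$.*

*(d) $\deg_X(v)\le Mp^+(v)$ for all $v\in P\cup P'$.*

**Proof:** Adding $v$ to $X$ multiplies $\Gamma$ by $1-\mathrm{miss}(v)(1-e^{-1/M})\le e^{-p(v)/(2M)}$. Since $\omega(P)=1$, we always have $1\le\Gamma\le n$. This proves (a).

By (a) and (4),

$$|X|\le2M\ln n/\eta=\tilde O(b_\pi g/\lambda^2)\le b_\pi g/8.$$

So $\theta(X)\le m$ in both containers. Let $Y$ be the union of the two sets $\mathrm{Hi}(X)$. The two tests give

$$\sum_{v\in Y}\deg_X(v)\le2m|X|\le M^2/\log^2n. \tag{5}$$

Since $M/\log^2n\ge m$, this proves (b).

Next, $\Gamma\ge1$ and the entropy bound for a distribution on at most $n$ points give

$$\sum_{v\in X}\mathrm{miss}(v)=M\sum_C\frac{\omega(C)}\Gamma\ln\frac1{\omega(C)}\le M\sum_C\frac{\omega(C)}\Gamma\ln\frac\Gamma{\omega(C)}\le M\ln n. \tag{6}$$

Define

$$c_\pi(v)=\mathrm{miss}(v)\,\mathbf 1[v\in X]+\frac{\deg_X(v)}M\,\mathbf 1[v\in Y],\qquad p^+=p+\sum_\pi c_\pi.$$

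Part (c) follows from the stopping rule. Part (d) follows because vertices of $(P\cup P')\setminus Y$ have $\deg_X(v)\le m\le M\eta$.

Finally, (5) and (6) give $c_\pi(U)=\tilde O(b_\pi\lambda^2\sigma/g)$. Since $\sum_\pi b_\pi\le Qt$, the total added price is $\tilde O(\lambda^2\sigma Qt/g)$. By (4) and (1), this is $\tilde O(k/\lambda^6)$. □

### 5.2 Sampling from a Fingerprint

Given an independent set $D$, the procedure $\mathrm{Sample}(\pi,p,D)$ returns a set $F$ such that $D\cup F$ is independent. If $|X|<3M$, it returns $\emptyset$. Otherwise it makes $\nu=\lceil6|X|\ln n/M\rceil$ independent uniform draws from $X$. Call a vertex *light* if $\deg_X(v)\le M/\log^2n$. A draw is accepted into $F$ if it is light and has no neighbor in $D$ or among the vertices already accepted.

**CLAIM 5.2.** *Let $S$ be a fixed set, possibly unknown to the algorithm. Suppose that $D\cup S\subseteq P\cup P'$ and $p^+(D\cup S)\le1$. Then with probability $1-o(1)$:*

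*(a) $p(F)\le\log^3n$;*

*(b) every container $C\supseteq F\setminus N(S)$ has $\omega(C)\ge e^{-3}$.*

**Proof:** Both statements are immediate if $|X|<3M$. Otherwise, the expectation of $p(F)$ is at most $\nu\,p(X)/|X|=O(\log^2n)$. Markov's inequality gives (a).

For (b), fix $C$ with $\omega(C)<e^{-3}$, so that $|X\setminus C|>3M$. By Claim 5.1(b) and (d), the set $X\setminus C$ contains a set $L$ of $\lceil M\rceil$ light vertices with no neighbor in $D\cup S$. It suffices to show that a vertex of $L$ is accepted.

Let $\Xi$ be the sum of $\deg_L(v)$ over all light draws $v$. It is a sum of independent terms in $[0,M/\log^2n]$. Because the vertices of $L$ are light, its mean is at most

$$\frac\nu{|X|}\cdot|L|\cdot\frac M{\log^2n}=O(M/\log n).$$

The Chernoff bound gives $\Pr[\Xi\ge M/2]\le2^{-(\log^2n)/2}$.

As long as the running sum is below $M/2$, at least $M/2$ vertices of $L$ would be accepted if drawn next. So the probability that $\Xi<M/2$ and no vertex of $L$ is accepted is at most $(1-M/(2|X|))^\nu\le n^{-3}$. A union bound over $C$ proves (b). □

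### 5.3 The Search

Let $\kappa=\lceil4/\varepsilon\rceil+1$, so that $\lambda^\kappa>n$. Define price functions backwards by

$$p_{3\kappa}\equiv\eta,\qquad p_j=(\log^4n)\,p^+_{j+1}\quad(j=3\kappa-1,\dots,1).$$

Each price has its own fingerprints. All the functions $p_j^+$ are at most $p_1^+$. By Claim 5.1, $p_1^+$ is the sum of a constant $\tilde O(\eta)$ and a nonnegative function of total mass $\tilde O(k/\lambda^6)$. The search is shown in Figure 1.

---

1. Build a tree of depth $\kappa$ whose nodes are labeled by independent sets. The root has label $\emptyset$. A node at depth $a<\kappa$ has one child for each triple $P_1,P_2,P_3$ of large containers. The child's label is obtained from the parent's label $D$ as follows, using fresh randomness.

   (a) Replace $D$ by $D\cap P_1\cap P_2\cap P_3$.

   (b) Name the three pairs in the triple $\pi_{3a+1},\pi_{3a+2},\pi_{3a+3}$. For these three indices $j$ in order, add $F_j=\mathrm{Sample}(\pi_j,p_j,D)$ to $D$.

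2. Form the **candidates** $S_0\cup(I\setminus N(S_0))$, where $S_0\subseteq U$ is independent, $|S_0|\le2$, and $I$ is a node label or an independent container.

3. In each escaping candidate, find an escaping subset by greedy set cover, where a vertex covers the containers that omit it. Return the smallest subset found.

Figure 1: Searching for a Small Escaping Independent Set

---

**Proof of Theorem 5.1:** There are $n^{O(1/\varepsilon)}$ candidates, and all are independent. Greedy set cover loses a factor of at most $1+\ln n$. So it suffices to show that, with probability $1-o(1)$, some candidate contains an escaping set of size $\tilde O(\lambda^2s)$. We then repeat the search $n$ times.

At most $k/2$ optimal classes have more than $s$ vertices. Hence there are at least $0.4k$ disjoint, inclusion-minimal escaping independent sets of size at most $s$. For such a set $S$, each $S\setminus\{u\}$ lies in a container that omits $u$, and these containers are distinct. If $|S|>Q$, one of them is independent. Then $S$ lies in a candidate with $S_0=\{u\}$, and we are done.

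We may therefore assume that all these sets have size at most $\sigma$. By averaging, one of them, which we call $S$, satisfies

$$p_1^+(S)=\tilde O(\lambda^{-2})\le1/(50\lambda). \tag{7}$$

We follow a path down the tree. At depth $a$, with label $D$, we maintain sets $T\subseteq D$ and $S'\subseteq S$ such that:

(i) $D\subseteq F_1\cup\dots\cup F_{3a}$, where $p_j(F_j)\le\log^3n$ for each $j$;

(ii) $T\cup S'$ is independent and escapes;

(iii) the number $q(T)$ of containers that contain $T$ is at most $n/\lambda^a$.

At the root, take $T=\emptyset$ and $S'=S$. By (i), we always have $|T\cup S'|\le3\kappa\log^3n/\eta+\sigma=\tilde O(\lambda^2s)$.

At each node, first make $S'$ inclusion-minimal subject to (ii). If $|S'|\le2$, the candidate $S'\cup(D\setminus N(S'))$ contains $T\cup S'$, and we are done. This must happen by depth $\kappa$, where (iii) says that $T$ itself escapes.

Otherwise choose distinct $u_1,u_2,u_3\in S'$. By minimality, there are containers $P_i\supseteq T\cup(S'\setminus\{u_i\})$. They are distinct because $u_i\notin P_i$. If some $P_i$ is independent, the candidate $\{u_i\}\cup(P_i\setminus N(\{u_i\}))$ contains $T\cup S'$, and again we are done. So suppose that all three are large, and descend to the corresponding child.

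Step 1(a) keeps all of $T$. Throughout Step 1(b), each vertex of $D\cup S'$ lies in at least two of the three containers, and hence in the union of any two. Before the call with index $j$,

$$p_j^+(D)\le\sum_{i<j}\frac{p_i(F_i)}{\log^4n}\le\frac{3\kappa}{\log n}\le\frac12. \tag{8}$$

By (7) and (8), Claim 5.2 applies to each of the three calls with the unknown set $S'$. Assume that its conclusions hold, and put

$$T'=T\cup\bigcup_{j=3a+1}^{3a+3}\bigl(F_j\setminus N(S')\bigr).$$

Then (i) and (ii) hold at the child with $T'$ in place of $T$.

To prove (iii), write $\omega_j$, $\Gamma_j$ and $\mathrm{miss}_j$ for the quantities of the fingerprint used in call $j$. Since $T$ lies in all three containers, Claim 5.1(c) and (8) give $\sum_{v\in T}\mathrm{miss}_j(v)\le1/2$. So the containers that contain $T$ carry at least half of $\Gamma_j$. Each has weight at most one, and therefore $\Gamma_j\le2q(T)$.

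Now let $v\in S'$. For one of the three indices $j$, both containers of $\pi_j$ contain $v$. The containers that omit $v$ then have total $\omega_j$-weight

$$\mathrm{miss}_j(v)\,\Gamma_j\le2p_1^+(v)\,q(T).$$

By Claim 5.2(b), every container that contains $T'$ has $\omega_j$-weight at least $e^{-3}$. So at most $2e^3p_1^+(v)q(T)$ containers contain $T'$ and omit $v$. By (ii), each container that contains $T'$ omits some $v\in S'$. Using (7),

$$q(T')\le2e^3p_1^+(S')\,q(T)\le q(T)/\lambda.$$

This proves (iii). The path uses Claim 5.2 at most $3\kappa$ times, so it succeeds with probability $1-o(1)$. □

## 6. THE ALGORITHM

A seed may have only $g$ vertices. When $k$ is small, the set found by Theorem 5.1 must be shortened.

**LEMMA 6.1.** *Given a nonempty settled family, we can find either a move or an independent set $T\subseteq U$ with $|T|\le g$ that lies in none of its containers. This takes time $n^{O(1/\varepsilon)}$ and has exponentially small failure probability.*

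**Proof:** Lemmas 3.1 and 4.5 give the hypothesis of Theorem 5.1. It still holds after we add up to $g=o(k)$ extra independent containers, since each contains at most one optimal class. We stop whenever a move is found.

If $k>g^3$, then $n/k\le g/\lambda^4$, and Theorem 5.1 gives the result directly. So let $k\le g^3$. Then $t\le g^2/\lambda^2$ and $Q\le g/\lambda^2$. Put $\rho=4\ln n/g$.

Obtain an escaping independent set from Theorem 5.1, and extend it to a maximal independent set $I$ of $G[U]$. Start $T$ with one vertex of $I$ outside each large container. Let $\mathcal J$ be the family of small containers that contain $T$. While $\mathcal J$ is nonempty and some $v\in I$ is omitted by at least $\rho|\mathcal J|$ of its members, add $v$ to $T$ and update $\mathcal J$. This adds at most $g/4+1$ vertices. If $\mathcal J$ becomes empty, return $T$.

Otherwise call the final family $\mathcal J_I$, add $I$ as an extra container, and repeat. We bound the number of repetitions.

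Each vertex of $I$ is omitted by fewer than $\rho|\mathcal J_I|$ members of $\mathcal J_I$. Some vertex is omitted by at least one, since $I$ escapes. So $|\mathcal J_I|>1/\rho$. Two extra containers $I$ and $I'$ are distinct maximal independent sets, so an edge joins them. Every small container is independent and omits an end of that edge. Therefore

$$|\mathcal J_I\cap\mathcal J_{I'}|\le\rho\,(|\mathcal J_I|+|\mathcal J_{I'}|).$$

If there were $r=\lfloor1/(2\rho)\rfloor$ extra containers, the union of their families would have size at least

$$(1-\rho r)\sum_I|\mathcal J_I|\ge\frac r{2\rho}=\Omega(g^2/\log^2n)>t.$$

There are at most $t$ small containers, so fewer than $r\le g$ repetitions occur. □

The complete algorithm is shown in Figure 2.

---

**Input:** A graph $G$ and the value $k$.

1. Until $t$ classes have been inserted, do the following. Whenever a move is found, perform it and return to (a).

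   (a) Look for a vertex move. If there is none, set $\mathcal B=\emptyset$ and let $T$ consist of any one vertex of $U$.

   (b) If $T$ touches every active class, insert it and begin the next iteration at (a).

   (c) Otherwise apply Lemma 4.1 to $T$, and add the resulting group to $\mathcal B$.

   (d) If $\mathcal B$ is not settled, obtain a move from Section 4.2 or 4.3.

   (e) Otherwise apply Lemma 6.1. If it returns a set, call that set $T$ and go to (b).

2. Select classes and repair their booked pairs by Lemma 4.4.
3. Choose a collision-free subfamily of the selected classes by Lemma 3.2.
4. Extend that subfamily to a complete coloring as in Section 2.

Figure 2: Approximating the Earliest Dead End

---

**Proof of Theorem 2.1:** By Lemma 3.1, the pool is never empty. Each time Step 1(c) is reached, the state is stable and $T$ lies in no container of $\mathcal B$. A class $i$ with $T\subseteq A_i$ therefore belongs to no group of $\mathcal B$, so the new group is disjoint from the earlier ones.

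It follows that a move or an insertion occurs after at most $t$ executions of Step 1(c). There are at most $t^2$ moves and $t$ insertions. The running time is $n^{O(1/\varepsilon)}$, and with probability $1-o(1)$ every randomized call succeeds.

Every pair of classes lies in opposite halves of exactly one block. So a pair that is not a collision at the end of Step 1 either touches or has been booked. Step 2 repairs the booked pairs of selected classes. Step 3 then yields at least $t/(4\log t+2)$ disjoint, pairwise touching independent sets. By Section 2.1, this number is $\Omega(\psi(G)/n^{1/4+\varepsilon})$. □

## 7. CONCLUSION

For feasible must-link, cannot-link and $\delta$ constraints, the earliest dead end of agglomerative clustering can be located within a factor $O(n^{1/4+\varepsilon})$ in randomized polynomial time, for every fixed $\varepsilon>0$. Unless **NP** = **RP**, the exponent $1/4$ is the exact threshold for randomized approximation of the achromatic number.

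The result is theoretical, and we make no claim that the algorithm is practical. It does not cover the nearest-neighbor constraint of [6] (there called the $\epsilon$-constraint), which makes even feasibility **NP**-complete when combined with must-link and cannot-link constraints. We leave open whether the algorithm can be derandomized and whether $n$ can be replaced by $\psi$ in its ratio.

## 9. APPENDIX A

**Proof of Theorem 2.2:** We reduce from 3SAT. Let the formula have $r\ge3$ clauses of three literals each. Fix a large integer $D$, and put $q=r^D$ and $N=(rq)^D=r^{D(D+1)}$.

Consider the integers in $[0,N)$ whose $D$ digits in base $rq$ are all less than $q$. Let $Y$ consist of those whose sum of squared digits takes the most frequent value. Then $|Y|\ge q^{D-2}/D=Nr^{-3D}/D$. For integers $0\le x<N$ and $y\in Y$, define the *line* $\{(a,x+ay):1\le a\le r\}$. There are $N|Y|$ lines and at most $2r^2N$ points. Two lines share at most one point, and a point lies on at most $N$ lines.

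**CLAIM 9.1.** *Any family of pairwise intersecting lines has a common point.*

**Proof:** Otherwise three of the lines meet pairwise in three distinct points, with first coordinates $a<b<c$. Their slopes satisfy $(b-a)y_1+(c-b)y_2=(c-a)y_3$. There are no carries in base $rq$, so the digit vectors satisfy the same equation. These vectors have equal Euclidean length, and strict convexity forces them to be equal. Intersecting lines of equal slope coincide, a contradiction. □

Create one vertex for each pair consisting of a line and a literal occurrence. If the occurrence is in clause $a$, the *list* of the vertex is its line with the $a$-th point removed. Two vertices on the same line are adjacent when their literals are contradictory. Two vertices on different lines are adjacent when their lists are disjoint. The graph has $n=3rN|Y|\le3r^{2D(D+1)+1}$ vertices.

*Satisfiable case.* Fix a satisfying assignment, and on each line choose one true literal from each clause. This gives one independent set per line. If two lines are disjoint, their sets touch. If they share their $a$-th point, the vertex chosen for clause $a$ on either line is adjacent to every vertex on the other. Hence $\psi\ge N|Y|$.

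*Unsatisfiable case.* We first show that the lists of any nonempty independent set have a common point. If the set lies on one line, it omits some clause $a$, and the $a$-th point is in every list. Otherwise its lines intersect pairwise, so they share a point $z$ by Claim 9.1. Each list meets a list from another line, and can do so only at $z$.

The vertices whose lists contain a given point span at most $N\binom{3r}2$ edges, since all such edges join vertices on the same line. So at most $3r\sqrt N+1$ classes of a complete coloring share that point. Hence $\psi\le8r^3N^{3/2}$.

The ratio between the bounds in the two cases is at least

$$\frac{|Y|}{8r^3\sqrt N}\ge\frac{r^{D(D+1)/2-3D-3}}{8D}.$$

For $D$ large in terms of $\varepsilon$ and all large $r$, this exceeds $n^{1/4-\varepsilon}$. This proves **NP**-hardness. A complete coloring can be verified in polynomial time, so a randomized algorithm with this ratio would decide 3SAT with one-sided error. □
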